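\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Zt}{\tilde{\mathbf{Z}}}
\newcommand{\Tb}{\mathbf{T}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\zt}{\tilde{\mathbf{z}}}
\newcommand{\nb}{\mathbf{n}}
\newcommand{\Dc}{\mathcal{D}}
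\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\wh}{\widehat{w}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\tl}{\widehat{t}_{\alpha,\ell}}

\title{An Elementary Proof of the Coverage Guarantee for\\ Weighted Conformal Prediction With Historical Survey Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Design-adapted weighted conformal prediction (DA-WCP) uses an earlier wave of a stratified survey to predict an outcome that the current wave did not record. Lee, Jung and Hong (2026) bounded its coverage from below, allowing for estimated weights, $H$ strata, and a data-driven choice among $L$ prediction sets. Their proof combines chaining, Talagrand's inequality, and a convergence theory for the density ratio estimator. We give a short proof that needs none of these. A deterministic inequality removes the estimated weights and all $H$ random denominators at once, and a Chernoff bound at a fixed population quantile does the rest. The theorem is recovered in full, with explicit constants and for every nonnegative weight estimator. The factor multiplying the weight error drops from order $\sqrt{\log(2HL)}$ to $2$.
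\end{abstract}

\section{Introduction}

A survey that stops measuring an outcome usually goes on measuring its predictors. An older wave can then be used to predict the outcome in today's population, provided one corrects for the sampling design and for the way the population has changed. \citet{ljh} proposed design-adapted weighted conformal prediction (DA-WCP) for this purpose. Their main result, Theorem~2 of that paper, bounds the loss of coverage in terms of the $L^1$ error of the estimated weights and the inverse square root of the smallest stratum sample size. We ask how little is needed to prove it.

Two obstacles account for the length of the original proof. First, the threshold is random, and it is a quantile of an average of separately normalized distribution functions, one per stratum. \citet{ljh} control each of these uniformly, using symmetrization, covering numbers, Dudley's integral, and Talagrand's inequality. Second, those tools are applied to the \emph{estimated} weights, which must therefore be shown to be bounded and to have mean bounded away from zero. This is done through a convergence analysis of the KLIEP estimator of \citet{kliep}.

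Several earlier works address parts of the problem. Conformal prediction \citep{vgs} was adapted to covariate shift by \citet{wcp}, and \citet{leicandes} bounded the cost of estimated weights by their $L^1$ error. \citet{yk} treated selection among unweighted conformal sets. With weights, coverage given the calibration data has been studied through empirical processes \citep{px,wanggoel,p26b}. The work closest to ours is \citet{p26a}. Extending the unweighted argument of \citet{vovk12}, it shows that concentration at one population quantile can replace uniform convergence, and it also treats estimated ratios. That argument concerns a single calibration sample, whose one denominator can be cleared. We know of no proof of the stratified theorem other than the original.

This paper makes three contributions. First, we compare the DA-WCP calibration measure, sample by sample, with an \emph{unnormalized} average of the \emph{true} weights. The remainder contains no denominator, and only its mean is needed. This is the step that disposes of both the strata and the estimator. Second, we combine this comparison with the fixed-quantile idea and the lower-tail bound of \citet{maurer} to prove the theorem from first principles. Third, the same proof gives a sharper inequality, which also contains the separate bound that \citet{ljh} derive for a small number of strata.

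Section~\ref{sec:background} recalls the two earlier arguments on which we build. Sections~\ref{sec:survey} and~\ref{sec:method} describe the survey model and the procedure. Section~\ref{sec:theory} states the guarantee and compares the proofs, and Section~\ref{sec:conclusion} concludes. Complete proofs appear in the supplement.

\section{Background}\label{sec:background}

\subsection{The Fixed-Quantile Argument}

Take one i.i.d.\ calibration sample with scores $s_i$ and weights $w_i$. If its weighted $(1-\alpha)$-quantile undercovers by more than $u$, then it lies below the $(1-\alpha-u)$-quantile $\tau$ of the target score distribution. This forces
\[
\sum_i w_i\big(\one\{s_i<\tau\}-(1-\alpha)\big)\ge 0 .
\]
Since $\tau$ is not random, this is a deviation of a single i.i.d.\ sum \citep[Section~3]{p26a}.

For DA-WCP the computation stops short in two places. With several strata there are several denominators, and clearing them does not leave a sum of independent terms. With estimated weights in the summands, one must again control their size.

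\subsection{Comparing Estimated and True Weights}

\citet{px} observe that replacing $w_i$ by $\wh_i$ moves a normalized weighted distribution function by at most $2\sum_i|\wh_i-w_i|/\sum_i\wh_i$. Our Lemma~\ref{lem:compare} is a one-sided relative of this inequality. In it, neither the remainder nor the measure built from the true weights is normalized, so expectations can be taken directly and strata can be averaged.

\section{Calibration Samples From a Complex Survey}\label{sec:survey}

The model in this section and the procedure in the next are those of \citet{ljh}.

\subsection{Notation and Objectives}

There is a past wave $t=1$ and a current wave $t=2$, each with strata $h\in[H]:=\{1,\dots,H\}$. A unit carries a record $\Tb=(\Xb,Y,\Zt)$, where $\Xb\in\Rb^d$ and the outcome $Y$ is continuous or categorical. The categorical covariate $\Zt=(\Gb,\Zb)$ takes one of $K$ values $\zt=(\gb,\zb)$, called cells, and $\Gb$ is the demographic subgroup. The indicator $R^{XZ}$ equals one when the covariates are observed, and $R^Y$ equals one when the whole record is observed. No outcomes are observed at $t=2$.

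Let $\tilde n_1$ and $n_2$ count the sampled units with $R^{XZ}=1$ in the two waves. Let $n_{1h}$ count those with $R^Y=1$ in stratum $h$ of the first wave. Put
\[
\nb:=\big(\tilde n_1,\,n_2,\,\{n_{1h}\}_{h=1}^H\big),\qquad n_{\min}:=\min_h n_{1h}.
\]
The $n_{1h}$ complete records are halved at random into a training set $\Dc_{\mathrm{tra},h}$ and a calibration set $\{\Tb_{h1},\dots,\Tb_{hk_h}\}$, with $k_h=\lceil n_{1h}/2\rceil\ge1$. We write $\Dc$ for the data of both waves that have observed covariates and lie outside the calibration sets. The objective is a lower bound on coverage in the current population, conditional on $(\Dc,\nb)$.

\subsection{Assumptions}

\begin{assumption}[Superpopulation]\label{ass:super}
Subgroup labels are fixed in each population. The vectors $(\Xb,Y,\Zb)$ of different units are independent, with law $P_{(\Xb_t,Y_t,\Zb_t)\mid\Gb_t=\gb}$ in subgroup $\gb$ at time $t$.
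\end{assumption}

\begin{assumption}[Nonresponse]\label{ass:response}
The pairs $(R^{XZ},R^Y)$ are independent of one another and of the values $(\Xb,Y,\Zb)$, and their law depends only on $t$ and $\gb$. The response rates $a_{1\gb}:=\Pb(R^Y=1)$ at $t=1$ and $a_{2\gb}:=\Pb(R^{XZ}=1)$ at $t=2$ are positive.
\end{assumption}

\begin{assumption}[Stratified design]\label{ass:design}
Stratum $h$ at time $t$ has $N_{th\gb}$ members in subgroup $\gb$. From it, $m_{th}=\sum_\gb N_{th\gb}\pi_{t\gb}$ units are drawn without replacement, with probabilities proportional to prescribed rates $\pi_{t\gb}\in(0,1]$. The draw is independent of the values and the response indicators.
\end{assumption}

\begin{assumption}[Multinomial counts]\label{ass:mult}
The subgroup counts among these $m_{th}$ units are multinomial, with probabilities proportional to $N_{th\gb}\pi_{t\gb}$.
\end{assumption}

\begin{assumption}[Covariate shift]\label{ass:shift}
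The law of $Y$ given $(\Xb,\Zt)$ is the same in both waves.
\end{assumption}

\begin{assumption}[Bounded density ratio]\label{ass:ratio}
In every cell, $r_{\zt}:=dP_{\Xb_2\mid\Zt_2=\zt}/dP_{\Xb_1\mid\Zt_1=\zt}$ exists and is at most a universal constant $\eta_1$. When $d=0$, set $r_{\zt}\equiv1$.
\end{assumption}

Assumptions~\ref{ass:super}--\ref{ass:shift} are Assumptions~1--5 of \citet{ljh}. Assumption~\ref{ass:ratio} is the only part of their Assumption~S1 that we keep. We drop its lower bounds and its conditions on the support, the basis functions, and the Gaussian mixture form of $r_{\zt}$.

We also follow the conventions implicit in that paper. Strata and waves are sampled independently. Sampled records keep their stratum but not their population index, so they may be listed in random order within strata. In limits, $H$ and $K$ are fixed, and the cell probabilities $v_{t\zt}q_{th\gb}$ defined below stay above some $c>0$.

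\subsection{Problem Setup}

Let $p_{2\gb}$ be the known share of subgroup $\gb$ in the current population, and set
\[
v_{t\zt}:=P_{\Zb_t\mid\Gb_t=\gb}(\zb),\qquad
q_{th\gb}:=\frac{N_{th\gb}\pi_{t\gb}a_{t\gb}}{\sum_{\gb'}N_{th\gb'}\pi_{t\gb'}a_{t\gb'}} .
\]
Write $P_{1h}$ for the law of a record whose subgroup has probabilities $(q_{1h\gb})_\gb$ and whose other entries follow $P_{(\Xb_1,Y_1,\Zb_1)\mid\Gb_1}$. The target law $P_2$ is built in the same way from $(p_{2\gb})_\gb$ and $P_{(\Xb_2,Y_2,\Zb_2)\mid\Gb_2}$. Finally, let $\Ec(\Dc)$ be the event that every cell is observed in each $\Dc_{\mathrm{tra},h}$ and in the second wave.

The next result collects what we need from the design. Parts (a) and (b) are the reduction made in Sections~3.3 and~4 of \citet{ljh}, and we prove them again for completeness.

\begin{theorem}[The law of the calibration samples]\label{thm:design}
Under Assumptions~\ref{ass:super}--\ref{ass:ratio}, the following hold.
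\begin{enumerate}
\item[(a)] Given $(\Dc,\nb)$, the records $\Tb_{h1},\dots,\Tb_{hk_h}$ are i.i.d.\ from $P_{1h}$, for each $h$.
\item[(b)] The density of $P_2$ with respect to $P_{1h}$ is
\begin{equation}\label{eq:w}
w_h(\xb,\zt)=r_{\zt}(\xb)\,\frac{v_{2\zt}\,p_{2\gb}}{v_{1\zt}\,q_{1h\gb}} .
\end{equation}
\item[(c)] $\Pb(\Ec(\Dc)\mid\nb)\to1$ as $n_{11},\dots,n_{1H},n_2\to\infty$.
\end{enumerate}
\end{theorem}

\section{The DA-WCP Method}\label{sec:method}

Fix a miscoverage level $\alpha\in(0,1)$. We regard weights as functions of the whole record, and write $\Ph_hf:=k_h^{-1}\sum_{i=1}^{k_h}f(\Tb_{hi})$ for a calibration average in stratum $h$.

\paragraph{(a) Score functions}
Real-valued measurable scores $\Sc_1,\dots,\Sc_L$ are fitted to the training sets. They are fixed once $\Dc$ is given and are otherwise arbitrary. In particular, ties are allowed.

\paragraph{(b) Estimated weights}
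The estimate $\wh_h$ is obtained from \eqref{eq:w} by substitution. Sample proportions from $\Dc$ replace $v_{1\zt}$ and $v_{2\zt}$, the proportion in $\Dc_{\mathrm{tra},h}$ replaces $q_{1h\gb}$, and the KLIEP estimate replaces $r_{\zt}$. The last is a nonnegative combination of nonnegative basis functions, fitted to the part of $\Dc$ in cell $\zt$. On $\Ec(\Dc)$ no cell is empty, so all of these are defined. We will use only one fact: \emph{$\wh_h$ is a measurable function with values in $[0,\infty)$ that is fixed once $\Dc$ is given.}

\paragraph{(c) Candidate prediction sets}
Define probability measures on the space of records by
\begin{equation}\label{eq:Q}
\Qh_h(A):=\frac{\Ph_h(\wh_h\one_A)}{\Ph_h\wh_h},\qquad
\Qh:=\frac1H\sum_{h=1}^H\Qh_h .
\end{equation}
If a denominator vanishes, $\Qh_h$ may be any probability measure. The $\ell$th threshold and prediction set are
\begin{equation}\label{eq:t}
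\tl:=\inf\{s\in\Rb:\Qh(\Sc_\ell\le s)\ge1-\alpha\},\qquad
\widehat C_{\alpha,\ell}(\xb,\zt):=\{y:\Sc_\ell(\xb,y,\zt)\le\tl\}.
\end{equation}

\paragraph{(d) Selection}
An index $\hat\ell\in[L]$ is chosen by any rule, which may use the calibration sets. Coverage is evaluated at a test record $(\Xb_2,Y_2,\Zt_2)\sim P_2$, independent of the survey data and $\hat\ell$ taken together.

\section{Theoretical Guarantee}\label{sec:theory}

The guarantee involves the quantities
\[
\Delta_h:=\int|\wh_h-w_h|\,dP_{1h},\qquad
\sigma^2:=\max_h\frac1{k_h}\int w_h^2\,dP_{1h},\qquad
\kappa:=\max_{\zt,h}\frac{v_{2\zt}\,p_{2\gb}}{v_{1\zt}\,q_{1h\gb}} .
\]
Thus $\Delta_h$ is the mean absolute weight error at a fresh draw from $P_{1h}$, conditional on $(\Dc,\nb)$.

\begin{theorem}[Coverage of the selected prediction set]\label{thm:main}
Under Assumptions~\ref{ass:super}--\ref{ass:ratio}, we have $\Pb(\Ec(\Dc)\mid\nb)\to1$ as $n_{11},\dots,n_{1H},n_2\to\infty$, and on $\Ec(\Dc)$,
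\begin{align}
&\Pb\Big(Y_2\in\widehat C_{\alpha,\hat\ell}(\Xb_2,\Zt_2)\Bigm|\Dc,\nb\Big)\notag\\
&\qquad\ge 1-\alpha-\frac2H\sum_{h=1}^H\Delta_h-\Big(4+3\sqrt{\log L}\Big)\sigma \label{eq:sharp}\\
&\qquad\ge 1-\alpha-\Big(2+C_1\big(1+\sqrt{\log(2HL)}\big)\Big)
\Big(\max_h\Delta_h+\kappa\,\frac{C_2}{\sqrt{n_{\min}}}\Big), \label{eq:ljh}
\end{align}
where $C_1=3$ and $C_2=\sqrt{2\eta_1}$.
\end{theorem}

Inequality \eqref{eq:ljh} is Theorem~2 of \citet{ljh}. As in their proof, $C_2$ involves the universal constants of their Assumption~S1.\footnote{Their $C_2$ is a multiple of $\xi_0/\epsilon_0$, where each Gaussian kernel centered in the support is at most $\xi_0$ and has mean at least $\epsilon_0$ under $P_{\Xb_1\mid\Zt_1=\zt}$. They assume that $r_{\zt}$ is a mixture of these kernels. Since $r_{\zt}$ has mean one, the mixing measure has mass at most $1/\epsilon_0$. Under their assumptions one may therefore take $\eta_1=\xi_0/\epsilon_0$.} The event $\Ec(\Dc)$ serves only to make the estimator well defined. If $\wh_h$ is given any nonnegative default value off this event, both bounds hold almost surely.

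Inequality \eqref{eq:sharp} says more. The weight error is averaged over strata, and its coefficient does not grow with $H$ or $L$. The proof also shows that $\sigma\le C_2\sqrt{\kappa/n_{\min}}$ with $\kappa\ge1$, so the sampling term scales with $\sqrt\kappa$ and has no $\log H$. Comparing coefficients gives Corollary~S1 of \citet{ljh} with no further argument.

\begin{corollary}[The bound for small $H$]
In the setting of Theorem~\ref{thm:main}, and with the same constants, the conditional coverage on $\Ec(\Dc)$ is at least
\[
1-\alpha-\big(2+C_1(H-1)\big)\max_h\Delta_h
-C_2\,\kappa\,\frac{2+C_1\big(H+\sqrt{\log(2L)}\big)}{\sqrt{n_{\min}}} .
\]
\end{corollary}

Table~\ref{tab:compare} sets the two proofs side by side. Both handle selection by a union bound and integration of the tail, a strategy that goes back to \citet{yk}. The difference is that we never apply a concentration inequality to anything involving $\wh_h$, and we take no supremum over thresholds.

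\begin{table}[ht]
\centering
\caption{Tools used in the two proofs of the coverage theorem.}
\label{tab:compare}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\textwidth}{l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X}
\toprule
\textbf{Task} & \textbf{\citet{ljh}} & \textbf{This paper}\\
\midrule
Upper bound on $\wh_h$ & Uniform control of the KLIEP basis functions & Not needed\\
Lower bound on its mean & KLIEP convergence rate, via approximation of Gaussian mixtures & Not needed\\
Random denominators & Four-term decomposition and Hoeffding's inequality & Lemma~\ref{lem:compare} and the variance of a sample mean\\
Random threshold & Symmetrization, VC covering bound, Dudley's integral, Talagrand's inequality & A fixed quantile and a Chernoff bound (Lemma~\ref{lem:tail})\\
\bottomrule
\end{tabularx}
\end{table}

\section{Conclusion}\label{sec:conclusion}

We have shown that the coverage theorem for DA-WCP follows from a deterministic comparison and an elementary lower-tail bound. Inequality \eqref{eq:sharp} requires only conditionally i.i.d.\ calibration samples and square-integrable true weights. KLIEP can therefore be replaced by any nonnegative estimator computed from $\Dc$, bounded or not.

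How fast $\Delta_h$ tends to zero for a particular estimator is a separate question. We neither use nor reprove the KLIEP rates of \citet{ljh}, which can be inserted into Theorem~\ref{thm:main} as before. We also retain their survey model, so dependence within clusters and outcome-dependent nonresponse remain outside the scope of the result.

\clearpage
\begin{center}
{\Large\bfseries Supplement: Proofs}
\end{center}

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{supp.\arabic{section}}
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:design}}

\begin{proof}
(a) List the $m_{th}$ sampled units of each stratum and wave in uniformly random order. Their subgroup labels are exchangeable and have multinomial counts by Assumption~\ref{ass:mult}, so they are i.i.d. By Assumptions~\ref{ass:super}--\ref{ass:design}, the triples $(\Tb,R^{XZ},R^Y)$ are then independent, and identically distributed within each stratum and wave.

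Let $\mathcal R$ consist of all response indicators and the random split, which depends only on those indicators and on independent randomness. Given $\mathcal R$, the records remain independent, and each has its law conditional on its own indicators. By Assumption~\ref{ass:response}, this conditioning leaves the law of $(\Xb,Y,\Zb)$ given $\Gb$ unchanged. Since $R^Y=1$ implies $R^{XZ}=1$, Bayes' rule gives a complete first-wave record in stratum $h$ the subgroup probabilities $q_{1h\gb}$, and hence the law $P_{1h}$.

The pair $(\Dc,\nb)$ is a function of $\mathcal R$ and the records outside the calibration sets. Given all of these, the calibration sample of stratum $h$ has law $P_{1h}^{\otimes k_h}$. Since $\nb$ determines $k_h$, it has the same law given $(\Dc,\nb)$.

(b) Factor $P_2$ and $P_{1h}$ into the laws of $\Gb$, of $\Zb$ given $\Gb$, of $\Xb$ given $\Zt$, and of $Y$ given $(\Xb,\Zt)$. The four density ratios are $p_{2\gb}/q_{1h\gb}$, $v_{2\zt}/v_{1\zt}$, $r_{\zt}(\xb)$, and $1$, the last by Assumption~\ref{ass:shift}.

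(c) As in (a), given $\mathcal R$, a second-wave respondent in stratum $h$ has subgroup probabilities $q_{2h\gb}$. So the training records and the second-wave respondents fall in any given cell independently, each with probability $v_{t\zt}q_{th\gb}\ge c$. A union bound yields
\[
1-\Pb(\Ec(\Dc)\mid\nb)\le K\Big\{\sum_{h=1}^H(1-c)^{\lfloor n_{1h}/2\rfloor}+(1-c)^{n_2}\Big\}\longrightarrow0 .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The claim about $\Ec(\Dc)$ is Theorem~\ref{thm:design}(c). From now on we condition on $(\Dc,\nb)$ and omit this from the notation. The functions $\wh_h$ and $\Sc_\ell$ are then fixed, and each calibration sample is i.i.d. Write $x_+:=\max(x,0)$, and let
\[
W:=\max_{\ell\in[L]}\big(P_2(\Sc_\ell>\tl)-\alpha\big)_+\in[0,1-\alpha]
\]
be the largest coverage deficit among the candidates. Here $P_2$ acts on the test record only. That record is independent of the data and of $\hat\ell$, so the coverage of the selected set is at least $1-\alpha-\Eb W$. It remains to bound $\Eb W$.

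\medskip\noindent\emph{Step 1: Removing the estimated weights and the denominators.}
Define
\[
\nu_h(A):=\Ph_h(w_h\one_A),\qquad
\rho_h:=\Ph_h|\wh_h-w_h|+(\Ph_hw_h-1)_+ ,
\]
and let $\nu$ and $\rho$ be their averages over $h\in[H]$. Averaging Lemma~\ref{lem:compare} over the strata gives
\begin{equation}\label{eq:compare}
\nu(A)\le\Qh(A)+\rho\qquad\text{for every measurable }A .
\end{equation}
The variable $\Ph_hw_h-1$ has mean zero and variance at most $\sigma^2$. Its positive part therefore has mean $\tfrac12\Eb|\Ph_hw_h-1|\le\sigma/2$. Since $\Eb\Ph_h|\wh_h-w_h|=\Delta_h$, we obtain
\begin{equation}\label{eq:rho}
\Eb\rho\le\frac1H\sum_{h=1}^H\Delta_h+\frac\sigma2 .
\end{equation}

\medskip\noindent\emph{Step 2: Passing to a fixed quantile.}
This step adapts the idea of \citet{vovk12} and \citet{p26a}. Fix $u\in(0,1-\alpha)$, and put
\[
\tau_\ell:=\inf\{s:P_2(\Sc_\ell\le s)\ge1-\alpha-u\},\qquad A_\ell:=\{\Sc_\ell\ge\tau_\ell\}.
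\]
The set $A_\ell$ does not depend on the calibration data. With or without ties,
\[
P_2(\Sc_\ell>\tau_\ell)\le\alpha+u\le P_2(A_\ell).
\]
Suppose that $W>u$. Then $P_2(\Sc_\ell>\tl)>\alpha+u$ for some $\ell$, which forces $\tl<\tau_\ell$. Hence $\Qh(A_\ell)\le\Qh(\Sc_\ell>\tl)\le\alpha$, by \eqref{eq:t} and right-continuity. Now \eqref{eq:compare} gives
\[
\nu(A_\ell)\le\alpha+\rho\le P_2(A_\ell)-u+\rho .
\]
So either $\rho>u/2$, or $\nu(A_\ell)\le P_2(A_\ell)-u/2$ for some $\ell$. By Lemma~\ref{lem:tail} and a union bound,
\begin{equation}\label{eq:tail}
\Pb(W>u)\le\Pb(2\rho>u)+\min\big\{1,\,Le^{-u^2/(8\sigma^2)}\big\}.
\end{equation}

\medskip\noindent\emph{Step 3: Integrating.}
Let $u_0:=\sigma\sqrt{8\log L}$. For $u\ge u_0$ we have $Le^{-u^2/(8\sigma^2)}\le e^{-(u-u_0)^2/(8\sigma^2)}$, so the last term of \eqref{eq:tail} has integral at most $u_0+\sqrt{2\pi}\,\sigma$ over $(0,\infty)$. Integrating \eqref{eq:tail} over $(0,1-\alpha)$ and using \eqref{eq:rho},
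\[
\Eb W\le2\,\Eb\rho+u_0+\sqrt{2\pi}\,\sigma
\le\frac2H\sum_{h=1}^H\Delta_h+\Big(1+\sqrt{2\pi}+\sqrt{8\log L}\Big)\sigma .
\]
Since $\sqrt{2\pi}\le3$ and $\sqrt8\le3$, this proves \eqref{eq:sharp}.

To deduce \eqref{eq:ljh}, note that $w_h\le\eta_1\kappa$ and $\int w_h\,dP_{1h}=1$, so $\int w_h^2\,dP_{1h}\le\eta_1\kappa$. Also $\kappa\ge1$, because $(v_{2\zt}p_{2\gb})_{\zt}$ and $(v_{1\zt}q_{1h\gb})_{\zt}$ both sum to one. As $k_h\ge n_{\min}/2$,
\[
\sigma\le\sqrt{\frac{2\eta_1\kappa}{n_{\min}}}\le\kappa\,\frac{C_2}{\sqrt{n_{\min}}} .
\]
Finally, both $2$ and $4+3\sqrt{\log L}$ are at most $2+3\big(1+\sqrt{\log(2HL)}\big)$.
\end{proof}

\section{Useful Lemmas}

We keep the notation and the conditioning of Section~\ref{app:main}.

\begin{lemma}[Comparison without denominators]\label{lem:compare}
For every calibration sample, every stratum $h$, and every measurable set $A$, we have $\nu_h(A)\le\Qh_h(A)+\rho_h$.
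\end{lemma}

\begin{proof}
Let $b:=\Ph_h\wh_h$. By \eqref{eq:Q}, $\Ph_h(\wh_h\one_A)=b\,\Qh_h(A)$, and this also holds when $b=0$. Using $w_h\le\wh_h+(w_h-\wh_h)_+$ and then $0\le\Qh_h(A)\le1$,
\[
\nu_h(A)\le b\,\Qh_h(A)+\Ph_h(w_h-\wh_h)_+
\le\Qh_h(A)+(b-1)_++\Ph_h(w_h-\wh_h)_+ .
\]
Moreover $(b-1)_+\le\Ph_h(\wh_h-w_h)_++(\Ph_hw_h-1)_+$. The claim follows because $(w_h-\wh_h)_++(\wh_h-w_h)_+=|\wh_h-w_h|$.
\end{proof}

The second lemma is the lower-tail inequality of \citet{maurer}, with a convexity step to average over strata.

\begin{lemma}[cf.\ \citealp{maurer}]\label{lem:tail}
For every fixed measurable set $A$ and every $x>0$,
\[
\Pb\big(\nu(A)\le P_2(A)-x\big)\le e^{-x^2/(2\sigma^2)} .
\]
\end{lemma}

\begin{proof}
The variable $\nu_h(A)$ is a sum of $k_h$ i.i.d.\ nonnegative terms $w_h(\Tb_{hi})\one_A(\Tb_{hi})/k_h$. Each has mean $P_2(A)/k_h$ by Theorem~\ref{thm:design}(b), and second moment at most $\sigma^2/k_h$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, every $\lambda>0$ satisfies
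\[
\Eb e^{-\lambda\nu_h(A)}
\le\Big(1-\frac{\lambda P_2(A)}{k_h}+\frac{\lambda^2\sigma^2}{2k_h}\Big)^{k_h}
\le e^{-\lambda P_2(A)+\lambda^2\sigma^2/2}.
\]
By convexity, $e^{-\lambda\nu(A)}\le H^{-1}\sum_he^{-\lambda\nu_h(A)}$, so the last bound also holds for $\Eb e^{-\lambda\nu(A)}$. Markov's inequality now bounds the stated probability by $e^{-\lambda x+\lambda^2\sigma^2/2}$. Take $\lambda=x/\sigma^2$.
\end{proof}

\end{document}
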